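# A SHORT PROOF OF NISHII'S THEOREM ON MAXIMUM LIKELIHOOD WHEN THE TRUE MODEL IS UNSPECIFIED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A regular parametric family is fitted to i.i.d. observations whose density need not belong to it. For a strongly consistent quasi-maximum likelihood estimate, Nishii obtained almost sure rates of iterated logarithm type for the estimate and for the maximized likelihood. We prove his theorem in full without quoting the law of the iterated logarithm. The proof uses one positive martingale, one quadratic inequality and the ordinary strong law of large numbers. His conditions on third derivatives and on second moments of the Hessian are not needed. His theorem on strongly consistent model selection follows in a few lines.

*AMS subject classification:* Primary 62F12; secondary 60F15.

*Key words and phrases:* BIC, law of the iterated logarithm, martingale, misspecified model, strong consistency.

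## 1. INTRODUCTION

Huber (1967) and White (1982) gave conditions for the consistency and asymptotic normality of maximum likelihood estimates in a family that may miss the true density. Under regularity conditions of the same kind, Nishii (1987, Theorem 1) found almost sure rates, and from them he deduced the strong consistency of criteria such as BIC. Later work includes He and Wang (1995) on M-estimators, Sin and White (1996) on information criteria, Gassiat and van Handel (2013) on minimal penalties, and Nguyen and Hirose (2026) on factor models. The short derivations of Nishii's rates known to us quote the law of the iterated logarithm of Hartman and Wintner (1941), or assume such a law, and the difficulty of the theorem lies in that step. Schreuder, Brunel and Dalalyan (2020) prove iterated logarithm bounds directly, but under convexity and sub-Gaussian or boundedness conditions which Nishii does not impose.

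We give a proof, about a page long, which includes the difficult step. It draws on the mixture martingales of Ville (1939) and Robbins (1970), and on quadratic factors like those of Catoni (2012). The theorem is stated in Section 2 and applied to model selection in Section 3. Section 4 compares the proof with the closest earlier arguments. The proofs are in Section 5.

## 2. OBSERVATIONS, DENSITIES AND RATES

Let $X,x_1,x_2,\ldots$ be i.i.d. with density $g$ relative to a measure $\nu$ on $\mathbb R^d$. Let $M=\{f(x|\theta):\theta\in\Theta\}$ be a family of densities, with $\Theta\subseteq\mathbb R^p$ convex. Put

$$
\ell(x|\theta)=\log f(x|\theta),\qquad L_n(\theta)=\frac1n\sum_{i=1}^n\ell(x_i|\theta),\qquad e(\theta)=E\,\ell(X|\theta).
$$

Expectations are taken under $g$ and derivatives with respect to $\theta$. A quasi-maximum likelihood estimate $\hat\theta_n$ is a maximizer of $L_n$. We use the first four of Nishii's assumptions.

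**ASSUMPTION A1.** The function $e$ has a unique maximizer $\theta_g$, which lies in the interior of $\Theta$.

**ASSUMPTION A2.** The function $\ell(x|\theta)$ is twice continuously differentiable in $\theta$, and its partial derivatives $\ell_\alpha,\ell_{\alpha\beta}$ are measurable in $x$. Each of $|\ell|$, $|\ell_\alpha|$, $|\ell_{\alpha\beta}|$, $|\ell_\alpha\ell_\beta|$ has a $g$-integrable bound free of $\theta$.

**ASSUMPTION A3.** The matrices $V=E[\nabla\ell(X|\theta_g)\nabla\ell(X|\theta_g)^T]$ and $W=-E\,\nabla^2\ell(X|\theta_g)$ are finite and positive definite.

**ASSUMPTION A4.** Almost surely, $\hat\theta_n$ exists for all large $n$ and converges to $\theta_g$.

Nishii's fifth assumption, A5, asks for third derivatives and for integrable bounds, free of $\theta$, on $|\ell|^2$, $|\ell_{\alpha\beta}|^2$ and $|\ell_{\alpha\beta\gamma}|$. We need only one consequence of it, and only in part (iii) below. For $n\ge16$ write

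$$
r_n=(n^{-1}\log\log n)^{1/2}.
$$

**THEOREM 1.** *Under A1–A4, almost surely,*

$$
\text{(i)}\quad \hat\theta_n=\theta_g+O(r_n),
$$

$$
\text{(ii)}\quad L_n(\hat\theta_n)=L_n(\theta_g)+O(r_n^2).
$$

*If also $E\,\ell(X|\theta_g)^2<\infty$, as is the case under A5, then almost surely*

$$
\text{(iii)}\quad L_n(\hat\theta_n)=e(\theta_g)+O(r_n).
$$

This contains Theorem 1 of Nishii (1987). The proof also covers any strongly consistent sequence of roots of $\nabla L_n=0$, whether or not they are global maximizers.

## 3. MODEL SELECTION

Suppose that $0$ is interior to $\Theta$. For $J\subseteq\{1,\ldots,p\}$, let $M(J)$ be the subfamily of $M$ in which $\theta_j=0$ for all $j\notin J$. Its parameters are the coordinates in $J$. Write $\hat\theta_J$ for its quasi-maximum likelihood estimate and $\theta_{Jg}$ for its maximizer of $e$. Both are $0$ when $J$ is empty. The quasi-true model $J_*$ is the set of indices of the nonzero coordinates of $\theta_g$. Let $\hat J_n$ minimize

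$$
IC(J)=-2nL_n(\hat\theta_J)+c_n\,\#J .
$$

**THEOREM 2.** *Suppose that $(g,M(J))$ satisfies A1–A4 for every nonempty $J$, and that*

$$
c_n/n\to0,\qquad c_n/\log\log n\to\infty .
$$

*Then, almost surely, $\hat J_n=J_*$ for all large $n$.*

This is Nishii's Theorem 4 with A5 removed. It includes the penalty $c_n=\log n$ of Schwarz (1978).

## 4. DISCUSSION

**What a proof must contain.** Nishii's theorem implies that the average of any centered, square integrable i.i.d. sequence is $O(r_n)$ almost surely. To see this, take $Y\ge0$ with $EY^2<\infty$ and an independent fair sign $Z$. Let $\nu$ be the law of $(Y,Z)$, let $g=1$, and on the support of $\nu$ put

$$
f(y,z|\theta)=\frac{(1+\theta z)\exp(-y)}{E\exp(-Y)},\qquad |\theta|\le\tfrac12 .
$$

Here $\theta_g=0$, $V=W=1$, and $\hat\theta_n$ is the mean of the signs clipped to $[-\frac12,\frac12]$. Assumptions A1–A5 hold. Subtracting (ii) from (iii) gives $\bar Y_n-EY=O(r_n)$, and a general $Y$ is the difference of two nonnegative ones.

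Thus the theorem contains the Hartman–Wintner upper bound, apart from its constant. In comparing proofs we therefore count the proof of that bound.

**What has been removed.** Nishii expands the likelihood equation, inverts the random Hessian, and absorbs a remainder controlled by third derivatives. He quotes the law of the iterated logarithm for the score, the Hessian and the log-likelihood. A familiar shorter variant uses a uniform law of large numbers for the Hessian, but it still quotes that law for the other two.

The classical proofs of the quoted law, including the simplified one of de Acosta (1983), are the long part. They truncate the summands at growing levels and estimate the discarded parts. They then combine exponential and maximal inequalities over blocks of time, and finish with the Borel–Cantelli lemma.

The proof below has no truncation, blocks of time or Borel–Cantelli argument. It uses the factor $1+u+u^2$, which is positive and needs only two moments, so it applies to the summands as they stand. A single random constant then gives inequality (5.2) for all sample sizes and all scales. On the statistical side, inequality (5.4) gives (i) and (ii) together, with no matrix inversion and no appeal to a uniform law of large numbers.

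**The closest earlier arguments.** Truncation can also be avoided by the modern theory of confidence sequences. Howard, Ramdas, McAuliffe and Sekhon (2021, Corollary 1) derive an upper law of the iterated logarithm from a general theorem which joins linear boundaries over successive epochs. Combined with an exponential inequality of Delyon (2009), it covers finite variance. Wang and Ramdas (2023) join Catoni's bounds in a similar way to obtain robust confidence sequences. Koolen (2017) gives a short martingale proof for sub-Gaussian summands.

Our lemma belongs to this line of work. In it a polynomial identity takes the place of Delyon's inequality, and keeping one term of a series takes the place of the boundary theorem. The comparison of $L_n(\hat\theta_n)$ with $L_n(\theta_g)$ is the usual basic inequality of M-estimation; see van de Geer (2000). We do not claim these devices as new. The contribution is the reduction of the whole theorem to the two short computations below. They give up the sharp constant in the law of the iterated logarithm, which Nishii's theorem does not assert.

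## 5. APPENDIX

We use two limit and stopping facts from probability. Averages of integrable i.i.d. variables converge almost surely to their mean (the strong law). A martingale evaluated at a bounded stopping time has its initial expectation.

**LEMMA.** *If $Y_1,Y_2,\ldots$ are i.i.d. with mean $0$ and variance $\sigma^2<\infty$, then $\bar Y_n=n^{-1}\sum_{i\le n}Y_i=O(r_n)$ almost surely.*

*Proof.* For real $u$ we have $(1+u+u^2)(1-u+u^2)=1+u^2+u^4\ge1$ and $0<1-u+u^2\le\exp(-u+u^2)$. Hence

$$
1+u+u^2\ge\exp(u-u^2). \tag{5.1}
$$

Put $t_k=2^{-k}$ and

$$
U_n=\sum_{k=1}^\infty\frac1{k^2}\prod_{i=1}^n\frac{1+t_kY_i+t_k^2Y_i^2}{1+t_k^2\sigma^2}.
$$

The factors of each product are independent, positive and of mean one. So $U_n$ is a positive martingale, with $U_0=\sum k^{-2}<2$. If $T$ is the first time that it exceeds $a>0$, then $aP(T\le n)\le EU_{\min(T,n)}<2$ for every $n$. Therefore $K=\sup_nU_n$ is finite almost surely.

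Each term of the series is at most $K$. Take logarithms, and use (5.1) in the numerators and $1+v\le\exp v$ in the denominators. After division by $nt_k$ this gives

$$
\bar Y_n\le\frac{\log(Kk^2)}{nt_k}+t_k\Big(\sigma^2+\frac1n\sum_{i=1}^nY_i^2\Big)\qquad\text{for all }n,k\ge1. \tag{5.2}
$$

For $n\ge16$ we have $n^{-1/2}\le r_n<1$. Choose $k$ with $r_n/2<t_k\le r_n$. Then $k\le\log_2n$, so the first term of (5.2) is $O(\log\log n/(nr_n))=O(r_n)$. The second term is $O(r_n)$ by the strong law. The same argument for $-Y_i$ gives the lower bound. ∎

*Proof of Theorem 1.* By A2 we may differentiate $e$ under the expectation, so A1 gives $E\,\nabla\ell(X|\theta_g)=0$. Since $V$ is finite, the lemma applies to each coordinate of the score, and

$$
s_n:=\nabla L_n(\theta_g)=O(r_n)\qquad\text{a.s.} \tag{5.3}
$$

Let $3c>0$ be the least eigenvalue of $W$. For a closed ball $B\subseteq\Theta$ centered at $\theta_g$ put

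$$
m(x)=\sup_{\theta\in B}\|\nabla^2\ell(x|\theta)-\nabla^2\ell(x|\theta_g)\|,
$$

with the operator norm. By continuity in $\theta$, the function $m$ is measurable and tends to $0$ as $B$ shrinks. By A2 and dominated convergence we can fix $B$ so that $E\,m(X)<c$. For all $\theta\in B$, in the order of symmetric matrices,

$$
\nabla^2L_n(\theta)\preceq\frac1n\sum_{i=1}^n\{\nabla^2\ell(x_i|\theta_g)+m(x_i)I\}.
$$

The right side is free of $\theta$, and by the strong law it tends to $-W+E\,m(X)\,I\prec-2cI$. Thus almost surely, for all large $n$, we have $\nabla^2L_n\preceq-2cI$ on $B$, and also $\hat\theta_n\in B$ by A4. With $h=\hat\theta_n-\theta_g$, Taylor's formula gives

$$
0\le L_n(\hat\theta_n)-L_n(\theta_g)\le|s_n|\,|h|-c|h|^2. \tag{5.4}
$$

(The first inequality also holds when $\hat\theta_n$ is only a root of $\nabla L_n=0$, because $L_n$ is concave on $B$.) It follows that

$$
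|h|\le|s_n|/c,\qquad 0\le L_n(\hat\theta_n)-L_n(\theta_g)\le|s_n|^2/(4c).
$$

With (5.3), these are (i) and (ii).

If $E\,\ell(X|\theta_g)^2<\infty$, the lemma applied to $Y_i=\ell(x_i|\theta_g)-e(\theta_g)$ gives $L_n(\theta_g)=e(\theta_g)+O(r_n)$. Adding (ii) proves (iii). ∎

*Proof of Theorem 2.* Part (ii) of Theorem 1 holds in each $M(J)$, trivially so when $J$ is empty. Hence, almost surely,

$$
IC(J)=-2nL_n(\theta_{Jg})+c_n\,\#J+O(\log\log n).
$$

If $J\supseteq J_*$, then $\theta_{Jg}=\theta_g$. For a strict superset of $J_*$ we therefore get

$$
IC(J)-IC(J_*)=(\#J-\#J_*)\,c_n+O(\log\log n)\to+\infty .
$$

If $J\not\supseteq J_*$, then $\theta_{Jg}\ne\theta_g$. The strong law, A1 and $c_n/n\to0$ give

$$
n^{-1}\{IC(J)-IC(J_*)\}\to2\{e(\theta_g)-e(\theta_{Jg})\}>0 .
$$

There are finitely many $J$, so $J_*$ is eventually the only minimizer. ∎

## REFERENCES

CATONI, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48, 1148–85.

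DE ACOSTA, A. (1983). A new proof of the Hartman–Wintner law of the iterated logarithm. *Ann. Probab.* 11, 270–6.

DELYON, B. (2009). Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.* 14, 752–79.

GASSIAT, E. and VAN HANDEL, R. (2013). Consistent order estimation and minimal penalties. *IEEE Trans. Inform. Theory* 59, 1115–28.

HARTMAN, P. and WINTNER, A. (1941). On the law of the iterated logarithm. *Amer. J. Math.* 63, 169–76.

HE, X. and WANG, G. (1995). Law of the iterated logarithm and invariance principle for M-estimators. *Proc. Amer. Math. Soc.* 123, 563–73.

HOWARD, S.R., RAMDAS, A., McAULIFFE, J. and SEKHON, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.* 49, 1055–80.

HUBER, P. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. *Proc. 5th Berkeley Symp.* 1, 221–33.

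KOOLEN, W.M. (2017). A quick and dirty finite time law of the iterated logarithm result. blog.wouterkoolen.info/QnD_LIL/post.html.

NGUYEN, H.D. and HIROSE, K. (2026). Consistency of the Bayesian information criterion for model selection in exploratory factor analysis. arXiv:2604.07998.

NISHII, R. (1987). Maximum likelihood principle and model selection when the true model is unspecified. Technical Report 87-01, Center for Multivariate Analysis, University of Pittsburgh. Journal version: *J. Multivariate Anal.* 27 (1988), 392–403. Theorem numbers refer to the report.

ROBBINS, H. (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* 41, 1397–409.

SCHREUDER, N., BRUNEL, V.-E. and DALALYAN, A. (2020). A nonasymptotic law of iterated logarithm for general M-estimators. *Proc. Mach. Learn. Res.* 108, 1331–41.

SCHWARZ, G. (1978). Estimating the dimension of a model. *Ann. Statist.* 6, 461–4.

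SIN, C.-Y. and WHITE, H. (1996). Information criteria for selecting possibly misspecified parametric models. *J. Econometrics* 71, 207–25.

VAN DE GEER, S. (2000). *Empirical Processes in M-Estimation.* Cambridge: Cambridge University Press.

VILLE, J. (1939). *Étude critique de la notion de collectif.* Paris: Gauthier-Villars.

WANG, H. and RAMDAS, A. (2023). Catoni-style confidence sequences for heavy-tailed mean estimation. *Stochastic Process. Appl.* 163, 168–202.

WHITE, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica* 50, 1–25.
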